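# Exact Berry–Esseen rates implied by weak convergence of Markov transition kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how accurate the central limit theorem must be for a stationary Markov chain that converges in the bounded Lipschitz norm. Without regularity of the kernel there is no rate, however fast the chain converges, even for bounded Lipschitz functions. Suppose instead that the kernel is Lipschitz with a constant larger than one and converges at rate $t^{-\kappa}$, $\kappa>1/2$, uniformly in the starting point. For bounded Lipschitz functions with positive asymptotic variance, the worst-case Berry–Esseen rate is then exactly $(\log n)^{-(\kappa-1/2)}$. For reversible chains it is exactly the eighth power of this. The lower bounds hold along subsequences. The upper bounds hold for all $n\ge2$ and extend to unbounded Lipschitz functions under a decay condition in $L_q$, $q>4$.

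## 1. Introduction

Error bars in Markov chain Monte Carlo rest on a normal approximation, and their reliability depends on its accuracy at a given simulation length. For a Harris chain converging in total variation at a high enough polynomial rate, the error for a bounded function has the classical order $n^{-1/2}$ [1]. In high or infinite dimensions one often has only a rate in a Wasserstein distance or in the bounded Lipschitz norm [4, 8, 10]. Brown [3] showed that such a rate controls the Lebesgue norms of the kernel applied to Lipschitz functions, and deduced a central limit theorem. That theorem comes without an error bound.

This article determines how far it can be made quantitative. Under the hypotheses of [3] alone, it cannot. For any prescribed rate of weak convergence, we construct Feller chains on compact spaces whose normal approximation is arbitrarily slow. They can be reversible whenever the prescribed rate is subgeometric.

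We then assume that one step of the chain increases Lipschitz constants by at most a factor $L$. If the chain converges uniformly at rate $t^{-\kappa}$ with $\kappa>1/2$, the error for bounded Lipschitz functions with positive asymptotic variance is $O((\log n)^{-(\kappa-1/2)})$. For reversible chains it is $O((\log n)^{-8(\kappa-1/2)})$. For every $L>1$, both orders are attained along a subsequence. In particular, no polynomial rate of weak convergence guarantees an error of order $n^{-c}$ once $L>1$.

Qualitative central limit theorems under weak convergence appear in [3, 6, 12, 15]. Berry–Esseen bounds beyond Harris chains [7, 13, 14, 20] assume decay of coupling coefficients, or of conditional expectations involving several times. A weak convergence rate concerns one time only, and our results measure the cost of this difference. The closest negative result is due to El Machkouri and Volný [9], who obtain arbitrarily slow rates for bounded stationary martingale differences from a slowly varying conditional variance. We borrow that idea. In their examples the slow variable is visible in the square of the observable, whereas here it must be nearly invisible to every Lipschitz function.

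Our upper bounds use Lindeberg's method with a bootstrap in the manner of Bolthausen [2], and Carne's Chebyshev expansion [5]. The logarithmic time scale created by growing Lipschitz constants is familiar from quantum ergodicity [21]. To our knowledge, neither logarithmic rate was previously known as an upper or a lower bound in this setting.

Section 2 fixes notation and assumptions. Section 3 states and proves the main results. Section 4 applies them to rates that arise for stochastic gradient descent and Metropolis–Hastings, and Section 5 discusses their scope.

## 2. Preliminary background on Markov chains

Let $(\mathbf X,d)$ be a metric space and $P$ a Borel Markov kernel with invariant probability measure $\Pi$. Write $P_t=P^t$, and let $(X_t)$ be the stationary chain. The norm $\|\cdot\|_q$ is taken with respect to $\Pi$ or the law of the chain. If $P$ is reversible, it is self-adjoint on $L_2(\Pi)$ and the stationary chain is invariant under time reversal.

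For $f$ with $\Pi f=0$, set
$$
S_n=\sum_{t=1}^n f(X_t),\qquad \sigma^2=\lim_{n\to\infty}\frac{\mathbb E S_n^2}{n},\qquad \Delta_n=\sup_{z\in\mathbb R}\left|\mathbb P(S_n\le z\sqrt n)-\Phi(z/\sigma)\right|.
$$
Here $\Phi$ is the distribution function of a standard normal variable $G$. Positive constants $C,c$ may depend on the chain and on $f$, and may change between lines. We write $[y]_B=(-B)\vee(B\wedge y)$.

A *rate function* is a map $R:\mathbb Z_+\to(0,1]$ that decreases to zero. The first assumption is the one used for the central limit theorem in [3].

**Assumption 1.** There are a rate function $R$ and a function $M\ge1$ with $\Pi M<\infty$ such that
$$
|P_tg(x)-\Pi g|\le M(x)R(t)\left(\|g\|_{\rm Lip}+\|g\|_\infty\right)
$$
for all $x$, all $t$ and all bounded Lipschitz $g$.

**Assumption 2.** There is an $L\ge1$ such that, for every Lipschitz $g$, the function $Pg$ is defined everywhere and $\|Pg\|_{\rm Lip}\le L\|g\|_{\rm Lip}$.

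**Assumption 3.** The function $f$ is Lipschitz, $\Pi f=0$, and for some $q\in(4,\infty)$ and $\kappa>1/2$,
$$
\|P_tf\|_q\le C(1+t)^{-\kappa}\qquad\text{for all } t\ge0.
$$

For a centered bounded Lipschitz function, Assumption 3 follows from Assumption 1 when $M$ is constant and $R(t)=(1+t)^{-\kappa}$. If $M$ is only integrable and $R(t)=(1+t)^{-\gamma}$ with $\gamma>2$, then $\|P_tf\|_q^q\le CR(t)$, so it holds with $\kappa=\gamma/q$ for $4<q<2\gamma$. This covers every polynomial rate allowed in [3, Corollary 7]. Bounds of the same type for unbounded $f$ are the subject of [3, Theorem 2].

We use an inequality of Peligrad, Utev and Wu [19, Theorem 1]. For $q\ge2$ and a stationary adapted sequence $(\zeta_t)$ with partial sums $T_n$,
$$
\|T_n\|_q\le C_q\sqrt n\Big(\|\zeta_1\|_q+\sum_{j\le n}j^{-3/2}\|\mathbb E(T_j\mid\mathcal F_0)\|_q\Big).
$$
Exchanging sums gives, for any stationary Markov chain and any centered $g$,
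$$
\Big\|\sum_{t=1}^n g(X_t)\Big\|_q\le C_q'\sqrt n\sum_{t\ge0}(1+t)^{-1/2}\|P_tg\|_q. \tag{1}
$$

## 3. Normal approximation from weak convergence rates

The first result gives the upper bounds.

**Theorem 4.** *Suppose Assumptions 1–3 hold. Then $\sigma^2$ exists. If $\sigma^2>0$, the following hold for $n\ge2$.*

1. *For all integers $1\le\ell\le n^{1/8}$,*
$$
\Delta_n\le C\left[\ell^{1/2-\kappa}+\ell^2L^{2\ell}R(\lfloor n^{1/4}\rfloor)^c+n^{-c}\right].
$$
2. *If $R(t)\le C(1+t)^{-\gamma}$ for some $\gamma>0$, then $\Delta_n\le C(\log n)^{-(\kappa-1/2)}$.*
3. *If in addition $P$ is reversible, then $\Delta_n\le C(\log n)^{-8(\kappa-1/2)}$.*

The lower bounds hold under stronger hypotheses. Call $(P,f)$ a *compact example with rate $R$* if $\mathbf X$ is compact, $P$ is Feller, Assumption 1 holds with this $R$ and a constant $M$, and $f$ is a centered Lipschitz function with $\sigma^2>0$.

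**Theorem 5.** *Let $\kappa>1/2$ and $L>1$. There is a compact example with rate $(1+t)^{-\kappa}$ that satisfies Assumption 2 with this $L$ and has*
$$
\limsup_{n\to\infty}\,(\log n)^{\kappa-1/2}\Delta_n>0.
$$
*There is also a reversible compact example with the same rate and the same $L$ that has*
$$
\limsup_{n\to\infty}\,(\log n)^{8(\kappa-1/2)}\Delta_n>0.
$$

The factor eight comes from three separate effects of reversibility, each of which squares the error. Self-adjointness makes the covariance at lag $t$ of order $t^{-2\kappa}$. Next, $P_t$ is close to a polynomial in $P$ of degree about $\sqrt t$, so the Lipschitz bound is useful up to lag $(\log n)^2$ instead of $\log n$. Finally, time reversal cancels the first-order effect of a fluctuating variance.

Without Assumption 2, even a logarithmic bound fails.

**Theorem 6.** *Let $R$ be any rate function and let $\epsilon_n>0$ tend to zero. There is a compact example with rate $R$ for which $\Delta_n\to0$ but $\limsup_n\Delta_n/\epsilon_n=\infty$. If $R(t)^{1/t}\to1$, the chain can be chosen reversible.*

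The last condition is necessary. If $\liminf R(t)^{1/t}<1$, a reversible chain satisfying Assumption 1 has a spectral gap by the argument of [10, Proposition 2.8]. Then $\Delta_n=O(n^{-1/2})$ for bounded $f$ with $\sigma^2>0$ [11].

### 3.1 Upper bounds for general chains

Throughout Sections 3.1 and 3.2, Assumptions 1–3 hold. Fix $r\in(2,q/2)$ and write
$$
N(g)=\|g\|_{\rm Lip}+\|g\|_q,\qquad A_b=\frac1b\sum_{t=0}^{b-1}P_t .
$$

**Proposition 7.** *For Lipschitz $g,g'\in L_q(\Pi)$,*
$$
\|P_t(gg')-\Pi(gg')\|_r\le CN(g)N(g')R(t)^c .
$$

*Proof.* Assume $N(g),N(g')\le1$ and let $B\ge1$. The product $[g]_B[g']_B$ has bounded Lipschitz norm at most $3B^2$. Since $\|g-[g]_B\|_2\le\|g\|_4^2/B$, and likewise for $g'$, this product is within $2/B$ of $gg'$ in $L_1$. Hence
$$
\|P_t(gg')-\Pi(gg')\|_1\le3B^2R(t)\,\Pi M+4/B.
$$
Take $B=R(t)^{-1/3}$ and interpolate with the bound $2$ in $L_{q/2}$. ∎

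We next compare the conditional variance of a block with that of a martingale. Define
$$
v_b(x)=\frac{\operatorname{Var}(S_b\mid X_0=x)}{b},\qquad h_\ell=\sum_{t<\ell}P_tf,\qquad w_\ell=P(h_\ell^2)-(Ph_\ell)^2 .
$$
Since $\kappa>1/2$, we have $\|h_\ell\|_q\le C\ell^{1/2-c}$. The martingale $\mathcal M_b=\sum_{t=1}^b[h_\ell(X_t)-Ph_\ell(X_{t-1})]$ has variance $bA_bw_\ell(X_0)$ given $X_0$, and
$$
S_b=\mathcal M_b+Ph_\ell(X_0)-Ph_\ell(X_b)+\sum_{t=1}^bP_\ell f(X_t).
$$
By (1), $\|S_b\|_q\le C\sqrt b$ and $\|S_b-\mathcal M_b\|_q\le C(\sqrt b\,\ell^{1/2-\kappa}+\sqrt\ell)$. Write a difference of variances as the covariance of $S_b-\mathcal M_b$ and $S_b+\mathcal M_b$. Hölder's inequality then gives, for $\ell\le b$,
$$
\|v_b-A_bw_\ell\|_{q/2}+\left|\frac{\mathbb ES_b^2}{b}-\Pi w_\ell\right|\le C\left(\ell^{1/2-\kappa}+\sqrt{\ell/b}\right). \tag{2}
$$
Letting $b\to\infty$ and then $\ell\to\infty$ shows that $\sigma^2$ exists and $|\sigma^2-\Pi w_\ell|\le C\ell^{1/2-\kappa}$. This argument uses only Assumption 3. Taking $\ell=\lceil\sqrt b\rceil$ gives
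$$
\|v_b\|_{q/2}\le C,\qquad |\Pi v_b-\sigma^2|\le Cb^{-c}. \tag{3}
$$

The next result reduces normal approximation to the fluctuation of $v_b$.

**Proposition 8.** *Suppose $\sigma^2>0$. Let $b=\lfloor\sqrt n\rfloor$ and $e_b=\|v_b-\Pi v_b\|_r$. Then $\Delta_n\le C(e_b+n^{-c})$. If $P$ is reversible, then $\Delta_n\le C(e_b^2+n^{-c})$.*

*Proof.* We may assume $n$ is so large that $s^2:=\Pi v_b\ge\sigma^2/2$. Put $\tilde v=v_b-s^2$, $Z_i=X_{ib}$, $H=Ph_b$, and
$$
Y_i=b^{-1/2}\left(S_{ib}-S_{(i-1)b}-H(Z_{i-1})\right),\qquad W_i=b^{-1/2}(Y_1+\dots+Y_i).
$$
Let $\mathcal F_i=\sigma(X_t:t\le ib)$. The $Y_i$ are martingale differences with $\mathbb E(Y_{i+1}^2\mid\mathcal F_i)=v_b(Z_i)$ and $\|Y_i\|_q\le C$.

We have $\|H\|_q\le Cb^{1/2-c}$ and $\|P_{ib}H\|_q\le Cb(ib)^{-\kappa}$ for $i\ge1$. Applying (1) to the chain $(Z_i)$, and using $n-b^2\le2b$, gives
$$
\max_{i\le b}\|W_i-S_{ib}/b\|_2+\|W_b-S_n/\sqrt n\|_2\le Cb^{-c}. \tag{4}
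$$

*The expansion.* Fix a smooth nonincreasing $\varphi_0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $z\in\mathbb R$ and $\delta\in(0,1]$, put
$$
\varphi(w)=\varphi_0\Big(\frac{w-z}{\delta}\Big),\qquad u_i(w)=\mathbb E\varphi\big(w+s\sqrt{1-i/b}\,G\big),\qquad \lambda_i=\delta\vee\sqrt{1-i/b}.
$$
The function $-u_i'$ is the convolution of two probability densities, with scales $\delta$ and $s\sqrt{1-i/b}$. Thus, for $1\le k\le5$,
$$
\|u_i^{(k)}\|_\infty\le C\lambda_i^{-k},\qquad \int_{\mathbb R}|u_i^{(k)}|\le C\lambda_i^{1-k}. \tag{5}
$$
Let $\alpha=1\wedge(q-4)$. We have $u_i(w)=\mathbb Eu_{i+1}(w+sG/\sqrt b)$. Taylor's formula with a remainder of order $2+\alpha$ therefore gives, for $k\in\{0,2\}$,
$$
\mathbb E\big[u_{i+1}^{(k)}(W_{i+1})\mid\mathcal F_i\big]-u_i^{(k)}(W_i)=\frac{1}{2b}\tilde v(Z_i)\,u_i^{(k+2)}(W_i)+\rho_{i,k}, \tag{6}
$$
where $\|\rho_{i,k}\|_{q/(2+\alpha)}\le C\delta^{-5}b^{-1-\alpha/2}$. The remainder includes the cost of replacing $u_{i+1}^{(k+2)}$ by $u_i^{(k+2)}$, which differ by at most $C\delta^{-5}b^{-1/2}$.

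Choose $c_1\le\alpha/2$ no larger than the exponents in (3) and (4). Set $\epsilon=e_b\vee b^{-c_1/12}$ and $\delta=\epsilon^2$. We may assume $\epsilon\le1/2$. Then $\delta^{-5}b^{-c_1}\le\epsilon^2$, and summing (6) with $k=0$ gives
$$
I:=\mathbb E\varphi(W_b)-\mathbb E\varphi(sG)=\frac1{2b}\sum_{i<b}\mathbb E\big[\tilde v(Z_i)u_i''(W_i)\big]+O(\epsilon^2). \tag{7}
$$
By (3), (4) and the boundedness of the normal density, $\Delta_n\le\sup_z|I|+C\epsilon^2$.

*A first bound.* Equations (5) and (7) give $|I|\le C\epsilon\log(1/\epsilon)$. The same computation applies with any terminal index $i\in[b/2,b]$ in place of $b$. It shows that $W_i$ is within Kolmogorov distance $C\sqrt\epsilon$ of the normal law with mean zero and variance $s^2i/b$.

Define $m$ by $1/m+2/r=1$, and let $k\in\{2,4\}$. By (5), the function $|u_i^{(k)}|^m$ has integral at most $C\lambda_i^{1-km}$ and total variation at most $C\lambda_i^{-km}$. Hence
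$$
\|u_i^{(k)}(W_i)\|_m\le C\lambda_i^{-k}(\lambda_i+\sqrt\epsilon)^{1/m}.
$$
For $i<b/2$, this bound is immediate from (5). Summing,
$$
\frac1b\sum_{i<b}\lambda_i^{k-2}\|u_i^{(k)}(W_i)\|_m\le C\left(1+\epsilon^{1/(2m)}\log(1/\epsilon)\right)\le C. \tag{8}
$$
Hölder's inequality in (7), together with (8) for $k=2$, gives $|I|\le C\epsilon$. This proves the first claim.

*The reversible case.* Time reversal shows that $(Z_i,S_{ib})$ has the same law as $(Z_0,\,S_{ib}+f(X_0)-f(X_{ib}))$. By (4) and (5),
$$
\mathbb E\big[\tilde v(Z_i)u_i''(W_i)\big]=\mathbb E\big[\tilde v(Z_0)u_i''(W_i)\big]+O(\epsilon^2).
$$
Multiply (6) with $k=2$ by $\tilde v(Z_0)$ and sum. The initial term vanishes because $W_0=0$ and $\Pi\tilde v=0$. The remainders are controlled because $(2+\alpha)/q+2/q\le1$. We obtain
$$
\mathbb E\big[\tilde v(Z_0)u_i''(W_i)\big]=\frac1{2b}\sum_{j<i}\mathbb E\big[\tilde v(Z_0)\tilde v(Z_j)u_j^{(4)}(W_j)\big]+O(\epsilon^2).
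$$
Insert this into (7). Each $j$ occurs at most $b-j\le b\lambda_j^2$ times, so (8) with $k=4$ gives $|I|\le C\epsilon^2$. ∎

*Proof of Theorem 4, parts 1 and 2.* Assumption 2 gives $N(h_\ell)+N(Ph_\ell)\le C\ell L^\ell$. In the average $A_bw_\ell-\Pi w_\ell$, bound the terms with $t<\sqrt b$ by $2\|w_\ell\|_r\le C\ell$, and the others by Proposition 7. With (2), this yields
$$
e_b\le C\left[\ell^{1/2-\kappa}+\ell b^{-1/2}+\ell^2L^{2\ell}R(\lfloor n^{1/4}\rfloor)^c\right].
$$
Proposition 8 proves part 1. For part 2, take $\ell=\lceil c_2\log n\rceil$ with $c_2>0$ small. ∎

### 3.2 Upper bounds for reversible chains

Carne's expansion [5] approximates $P_t$ by a polynomial in $P$ of low degree. Truncating it smoothly lets us keep the decay of $P_tf$ in the error bound.

**Proposition 9.** *Suppose $P$ is reversible. For integers $\ell\ge1$ and $1\le t\le\ell^2$, there is a function $g_t$ with*
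$$
N(g_t)\le C(2L+1)^{2\ell},\qquad \|P_tf-g_t\|_2\le Ct^{-\kappa}e^{-\ell^2/(4t)}.
$$

*Proof.* Let $\Sigma$ be a sum of $t$ independent fair signs and $T_j$ the Chebyshev polynomials, so that $\lambda^t=\mathbb ET_{|\Sigma|}(\lambda)$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put
$$
\mathsf p(\lambda)=\mathbb E\big[\chi(\Sigma/\ell)T_{|\Sigma|}(\lambda)\big],\qquad g_t=\mathsf p(P)f.
$$
The recursion $T_{j+1}=2\lambda T_j-T_{j-1}$ gives $N(T_j(P)f)\le(2L+1)^jN(f)$, which proves the first bound.

Hoeffding's inequality gives $|\lambda^t-\mathsf p(\lambda)|\le2e^{-\ell^2/(2t)}$ on $[-1,1]$. For a second estimate, write $\chi(x)=\int\hat\chi(y)e^{ixy}\,dy$ with $\hat\chi$ rapidly decreasing. Then
$$
\mathsf p(\cos\theta)=\int\hat\chi(y)\cos^t(\theta+y/\ell)\,dy .
$$
We have $|\cos\theta|^t\le e^{-t\sin^2\theta/2}$ and, since $\sqrt t\le\ell$,
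$$
1+\sqrt t\,|\sin\theta|\le(1+|y|)\left(1+\sqrt t\,|\sin(\theta+y/\ell)|\right).
$$
So for every $K>0$, both $|\lambda^t|$ and $|\mathsf p(\lambda)|$ are at most $C_K(1+t(1-\lambda^2))^{-K}$. Multiplying the two estimates,
$$
|\lambda^t-\mathsf p(\lambda)|^2\le C_Ke^{-\ell^2/(2t)}\left(1+t(1-\lambda^2)\right)^{-K}.
$$

Let $\mu$ be the spectral measure of $f$. For $0<y\le1/2$, Assumption 3 gives
$$
\mu(1-\lambda^2\le y)\le4\|P_{\lfloor1/y\rfloor}f\|_2^2\le Cy^{2\kappa}.
$$
The bound $Cy^{2\kappa}$ is trivial for larger $y$. If $K>2\kappa$, it follows that $\int(1+t(1-\lambda^2))^{-K}d\mu\le Ct^{-2\kappa}$. This proves the second bound. ∎

*Proof of Theorem 4, part 3.* Define
$$
F_t=(P_{\lfloor t/2\rfloor}f)(P_{\lceil t/2\rceil}f),\qquad F=F_0+2\sum_{t\ge1}F_t .
$$
The series converges in $L_{q/2}$ because $\|F_t\|_{q/2}\le C(1+t)^{-2\kappa}$. We first show that
$$
\|v_b-A_bF\|_r\le Cb^{-c}. \tag{9}
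$$

Let $\|\phi\|_2=1$ and $\psi=A_b\phi$. Then $\mathbb E(\psi(X_0)-\psi(X_1))^2=2\langle\psi,(I-P)\psi\rangle\le4/b$. For $g,g'\in L_4$, reversibility gives
$$
\langle\phi,A_b(g\,Pg'-g'Pg)\rangle=\mathbb E\big[(\psi(X_0)-\psi(X_1))\,g(X_0)g'(X_1)\big].
$$
Therefore
$$
\|A_b(g\,Pg'-g'Pg)\|_2\le2b^{-1/2}\|g\|_4\|g'\|_4. \tag{10}
$$

Take $\ell_0=\lceil b^{1/8}\rceil$ and $h=h_{\ell_0}$. Expanding the definition of $w_{\ell_0}$,
$$
w_{\ell_0}=f^2+2\sum_{t=1}^{\ell_0-1}fP_tf+(P-I)(h^2)+(P_{\ell_0}f)(f-h-Ph).
$$
After applying $A_b$, the last two terms have $L_2$ norms at most $C\ell_0/b$ and $C\ell_0^{1/2-\kappa}$. Applying (10) $\lfloor t/2\rfloor$ times replaces $fP_tf$ by $F_t$. The total cost over $t<\ell_0$ is at most $C\ell_0^2b^{-1/2}$. The omitted tail of $F$ has norm at most $C\ell_0^{1-2\kappa}$. With (2), these estimates prove (9) in $L_2$. Interpolation with the uniform bound in $L_{q/2}$ proves it in $L_r$.

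Since $R$ decays polynomially, averaging Proposition 7 gives
$$
\|A_b(gg')-\Pi(gg')\|_r\le CN(g)N(g')b^{-c}. \tag{11}
$$
Take $\ell=\lceil c_2\log b\rceil$ with $c_2>0$ small. For $2\le t\le\ell^2$, replace the two factors of $F_t$ by their approximations from Proposition 9 and apply (11). This gives
$$
\|A_bF_t-\Pi F_t\|_1\le Ct^{-2\kappa}e^{-\ell^2/(4t)}+Cb^{-c}.
$$
Interpolating with the bound $Ct^{-2\kappa}$ in $L_{q/2}$,
$$
\|A_bF_t-\Pi F_t\|_r\le Ct^{-2\kappa}e^{-c\ell^2/t}+Cb^{-c}\le C\ell^{-4\kappa}.
$$
The terms $t=0,1$ satisfy the last bound directly by (11). The terms $t>\ell^2$ contribute at most $C\sum_{t>\ell^2}t^{-2\kappa}\le C\ell^{2-4\kappa}$. With (9), we get $e_b\le C(\log n)^{2-4\kappa}$. The reversible case of Proposition 8 completes the proof. ∎

### 3.3 Lower bounds

Both constructions combine components on widely separated scales. Each component contains a slow variable that changes the local variance but has very small weight in the metric. We need one elementary estimate with explicit dependence on the mixing time.

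**Proposition 10.** *Consider a stationary chain on a finite set with $\max_x\|P_t(x,\cdot)-\Pi\|_{\rm TV}\le4e^{-t/u}$ for all $t$, where $u\ge1$. Let $f$ be centered, with $|f|\le B$ and asymptotic variance $s^2$. If $n$ is a perfect square and $\varphi$ has three bounded derivatives, then*
$$
|\mathbb E\varphi(S_n/\sqrt n)-\mathbb E\varphi(sG)|\le Cu^3n^{-1/4},
$$
*where $C$ depends only on $B$ and $\varphi$.*

*Proof.* The function $h=\sum_{t\ge0}P_tf$ satisfies $|h|\le Cu$. So $S_n$ is within $Cu$ of a martingale with increments bounded by $Cu$. Their conditional variance $w=P(h^2)-(Ph)^2$ satisfies $\Pi w=s^2$ and $\|A_bw-s^2\|_\infty\le Cu^3/b$.

Divide the martingale into $b=\sqrt n$ blocks of length $b$, each normalized by $\sqrt b$. Each block has conditional variance within $Cu^3/b$ of $s^2$. By Azuma's inequality, its third absolute moment is at most $Cu^3$. Lindeberg replacement, as in (6), costs at most $Cu^3(b^{-2}+b^{-3/2})$ per block. Summing over the blocks proves the claim. ∎

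In the next two propositions, $R$ is a rate function with $R(t)\le C(1+t)^{-\kappa}$ for some $\kappa>1/2$. We are given numbers $a_k>0$ and $L_k>1$, even integers $\ell_k\to\infty$, and perfect squares $n_k$. The resulting examples satisfy Assumption 3, so $\sigma^2$ exists.

The first construction makes the local variance depend on the past of the sum, which creates skewness. It hides this dependence by multiplying fair signs by predictable signs, as in Lévy's transformation of Brownian motion.

**Proposition 11.** *Suppose $\tau_k:=a_k\sqrt{\ell_k}\to0$ and*
$$
\ell_k^3n_k^{-1/4}=o(\tau_k),\qquad a_k\le R(3\ell_k),\qquad L_k^{-\ell_k}\le R(n_k+3\ell_k).
$$
*Then there is a compact example with rate $R$ and $\limsup_k\Delta_{n_k}/\tau_k>0$. It satisfies Assumption 2 with $L=\sup_kL_k$ if this is finite.*

*Proof.* Put $m_k=n_k+3\ell_k$ and $a_0=m_0=1$. Passing to a subsequence, assume for $k\ge1$ that
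$$
a_k\le a_{k-1}/2,\qquad m_{k-1}\le\ell_k,\qquad \tau_{k+1}\le\tau_k^2,
$$
and that $\tau_1\le1/4$ is smaller than an absolute constant chosen below.

*The chain.* Let $\mathbf X=\{-1,1\}^{\mathbb Z_+}$ with the uniform measure $\Pi$. One step prepends an independent fair sign. With $\operatorname{sgn}0=1$, define
$$
y_i^k(x)=x_i\operatorname{sgn}(x_{i+1}+\dots+x_{i+n_k}).
$$
For fixed $k$, the $y_i^k$ are independent fair signs under $\Pi$. Indeed, $y_i^k$ is fair given $(x_j)_{j>i}$, and these coordinates determine $(y_j^k)_{j>i}$. For a constant $B\ge1$ chosen below, set
$$
f_0(x)=x_0,\qquad f_k=\Big[\ell_k^{-1/2}\sum_{2\ell_k\le i<3\ell_k}y_i^k\Big]_B,\qquad f=\sum_{k\ge0}a_kf_k .
$$

*The metric.* Let $d_0(x,x')=\mathbf 1\{x_0\ne x_0'\}$. For $k\ge1$, let $d_k(x,x')$ be the larger of
$$
L_k^{-\ell_k}\mathbf 1\{x_i\ne x_i'\text{ for some }i<m_k\}
\quad\text{and}\quad
\max_{\ell_k\le i<3\ell_k}L_k^{-((2\ell_k-i)\vee0)}\mathbf 1\{y_i^k(x)\ne y_i^k(x')\}.
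$$
Each $d_k$ is at most $1$ and depends only on the first $m_k$ coordinates. The metric $d=\sup_ka_kd_k$ generates the product topology, so $\mathbf X$ is compact and $P$ is Feller. If $k$ is the first index with $f_k(x)\ne f_k(x')$, then $d_k(x,x')=1$ and $|f(x)-f(x')|\le4Ba_k$. Thus $f$ is Lipschitz.

Prepending the same sign to $x$ and $x'$ makes $d_0$ zero and does not increase the first expression above. It also moves $y_{i-1}^k$ to position $i$. Consecutive weights have ratio at most $L_k$, and a disagreement entering at $i=\ell_k$ is already counted by the first expression. So $d_k$ grows by a factor of at most $L_k$, which gives Assumption 2.

*Convergence.* Given $t\ge1$, choose $k$ with $m_{k-1}\le t<m_k$. We couple two chains with arbitrary starting points.

If $t\le3\ell_k$, use the same signs in both. At time $t$ we have $d_j=0$ for $j<k$, so $d\le a_k\le R(t)$.

If $t>3\ell_k$, use the same signs except for those that will occupy positions $\ell_k\le i<3\ell_k$ at time $t$. At those steps, choose the sign of the second chain so that the values $y_i^k$ agree. This multiplies a fair sign by a predictable sign, so the coupling is valid. The first $\ell_k\ge m_{k-1}$ coordinates agree at time $t$, and hence
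$$
d\le L_k^{-\ell_k}\vee a_{k+1}\le R(m_k)\le R(t).
$$
Assumption 1 follows with $M=1/R(0)$.

*The normal approximation.* Write $X_t=(\xi_t,\xi_{t-1},\dots)$ and $V_j=n^{-1/2}\sum_{t=1}^nf_j(X_t)$. For $j\ge1$, the summands are centered, have variance at most one, and are independent at lags of at least $\ell_j$. Hence $\|a_jV_j\|_2\le\sqrt2\,\tau_j$ for every $n$. In particular, $\sigma\ge1-2\sqrt2\,\tau_1>0$.

Now take $n=n_k$, $\ell=\ell_k$ and $U=\sum_{j<k}a_jV_j$. The summands of $U$ are bounded by $1+B$ and depend only on the first $\ell$ coordinates. Those coordinates form a chain that is exactly stationary after $\ell$ steps, so Proposition 10 gives $\mathbb E\Phi(U)=1/2+o(\tau_k)$. Taylor's formula and $\sum_{j>k}\tau_j\le2\tau_k^2$ then yield
$$
\mathbb E\Phi(S_n/\sqrt n)-\tfrac12=a_k\mathbb E[V_k\Phi'(U)]+o(\tau_k). \tag{12}
$$

Put $\theta_t=\operatorname{sgn}(\xi_{t-1}+\dots+\xi_{t-n})$ and $V=n^{-1/2}\sum_{t=1}^n\xi_t\theta_t$. The clipping error in $f_k$ is centered and has variance at most $3/B^2$. Shifting the summation range of $V$ by less than $3\ell$ changes it by at most $\sqrt{6\ell/n}$ in $L_2$. Consequently
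$$
\|\ell^{-1/2}V_k-V\|_2\le\sqrt6/B+\sqrt{6\ell/n},\qquad \|U-V_0\|_2\le2\sqrt2\,\tau_1 .
$$
Since $\|V\|_2=1$, there is an absolute constant $C_0$ such that
$$
\left|a_k\mathbb E[V_k\Phi'(U)]-\tau_k\mathbb E[V\Phi'(V_0)]\right|\le C_0\tau_k\left(B^{-1}+\tau_1+\sqrt{\ell/n}\right). \tag{13}
$$

The sign $\theta_t$ does not depend on $\xi_t$. Averaging over $\xi_t$ therefore gives
$$
\mathbb E[V\Phi'(V_0)]=\frac1n\sum_{t=1}^n\mathbb E[\theta_t\Phi''(V_0)]+O(n^{-1/2}).
$$
By the bivariate central limit theorem and dominated convergence, this tends to $-c_0$, where
$$
c_0=\int_0^1\mathbb E\big[\operatorname{sgn}(G_x)\,G\,\Phi'(G)\big]\,dx .
$$
Here $(G_x,G)$ is a standard normal pair with correlation $x$. For $x>0$, the conditional mean of $\operatorname{sgn}(G_x)$ given $G$ has the sign of $G$, so $c_0>0$.

Choose $B$ large and $\tau_1$ small enough that $C_0(B^{-1}+\tau_1)\le c_0/4$. By (12) and (13), $|\mathbb E\Phi(S_n/\sqrt n)-1/2|\ge c_0\tau_k/2$ for large $k$. The left side is at most $\Delta_n$, because $\Phi$ has total variation one and $\mathbb E\Phi(\sigma G)=1/2$. ∎

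The reversible construction uses random walks on two labelled cycles. The cycles look the same locally but have different asymptotic variances. Define
$$
R^*(u)=\inf_{t\ge0}R(t)e^{t/u},
$$
which is positive for every $u>0$ if $R(t)^{1/t}\to1$.

**Proposition 12.** *Suppose $\tau_k:=a_k\ell_k\to0$ and*
$$
\ell_k^6n_k^{-1/4}=o(\tau_k^4),\qquad a_k\le R^*(200\ell_k^2),\qquad L_k^{-\ell_k/2}\le R^*(n_k^2).
$$
*Then there is a reversible compact example with rate $R$ and $\limsup_k\Delta_{n_k}/\tau_k^4>0$. It satisfies Assumption 2 with $L=\sup_kL_k$ if this is finite.*

*Proof.* *One component.* We suppress the index $k$. Take the cyclic de Bruijn words
$$
(+,+,-,-)\qquad\text{and}\qquad(+,+,+,-,+,-,-,-).
$$
In each word, the four possible pairs of consecutive letters occur equally often. Repeat every letter $\ell$ times and extend periodically to $\mathbb Z$. Let $O_1,O_2\subset\{-1,1\}^{\mathbb Z}$ be the two shift orbits, of sizes $4\ell$ and $8\ell$. Let $\pi_i$ be uniform on $O_i$, and put $\pi=(\pi_1+\pi_2)/2$.

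Give $O_1\cup O_2$ the metric $d_k(\omega,\omega')=\max\{L^{-|j|}:\omega_j\ne\omega_j'\}$. The window $|j|\le\ell/2$ meets only two consecutive blocks, so it has the same law under $\pi_1$ and $\pi_2$. Thus each $\pi_i$ can be coupled with $\pi$ within distance $L^{-\ell/2}$.

Let $Q$ hold with probability $1/2$ and shift left or right with probability $1/4$ each. The component is resampled from $\pi$ with probability $n^{-2}$ and otherwise moves by $Q$. It is reversible for $\pi$. Under common randomness, distances grow by a factor of at most $L$.

The lazy walk on a cycle of length $N$ has a coupling with expected meeting time at most $N^2/4$ [17, Section 5.3]. Iterating Markov's inequality gives
$$
\|Q^t(\omega,\cdot)-\pi_i\|_{\rm TV}\le2e^{-t/(100\ell^2)},\qquad\omega\in O_i. \tag{14}
$$
So, from any starting point, the component at time $t$ can be coupled with $\pi$ in such a way that
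$$
\mathbb Ed_k\le2e^{-t/(100\ell^2)}+L^{-\ell/2}e^{-t/n^2}\le2e^{-t/(100\ell^2)}+R(t). \tag{15}
$$

Let $s_i^2$ be the asymptotic variance of $\omega_0$ under $Q$ on $O_i$. This function is centered on each orbit. Let $H_i$ be its sequence of partial sums around the cycle. Since $I-Q=\frac14\nabla^*\nabla$ for the cyclic difference operator $\nabla$,
$$
s_i^2=2\langle\omega_0,(I-Q)^{-1}\omega_0\rangle_{\pi_i}-1=8\operatorname{Var}_{\pi_i}(H_i)-1 .
$$
As $\ell\to\infty$, the law of $H_1/\ell$ tends to the uniform law on $[0,2]$. The law of $H_2/\ell$ tends to the mixture of uniform laws on $[0,1]$, $[1,2]$, $[2,3]$ with weights $\frac14,\frac14,\frac12$. These have variances $1/3$ and $37/48$, so
$$
s_2^2-s_1^2\sim\tfrac72\ell^2 . \tag{16}
$$

Resampling multiplies the autocovariance at lag $t$ by $(1-n^{-2})^t$. By (14), normalized sums of $\omega_0$ of any length have variance at most $C\ell^2$. Their asymptotic variance is $(s_1^2+s_2^2)/2+O(\ell^4/n^2)$.

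*The product chain.* Let component $0$ be a fair sign resampled at every step, with the discrete metric $d_0$ and $a_0=1$. Pass to a subsequence along which, for $k\ge1$,
$$
a_k\le a_{k-1}/2,\qquad \ell_{k+1}\ge2\ell_k,\qquad \tau_{k+1}\le\tau_k^3\le1/8 .
$$
Components $0,\dots,k-1$, run independently, form a finite ergodic chain. By taking $\ell_k$ large enough, we also arrange that its total variation distance to equilibrium is at most $2e^{-t/(100\ell_k^2)}$ for all $t$ and all starting points.

Run all components independently. On the product space put
$$
d=\sup_{k\ge0}a_kd_k,\qquad f=\omega^0+\sum_{k\ge1}a_k\omega_0^k ,
$$
where $\omega^k$ is the state of component $k$. The space is compact, and the chain is Feller and reversible. Assumption 2 holds as claimed. The function $f$ is centered and $4$-Lipschitz, and $\sigma^2\ge1$.

By (15), Assumption 1 with constant $M$ follows from
$$
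\sum_{k\ge1}a_ke^{-t/(100\ell_k^2)}\le CR(t).
$$
To check this, note that $a_k\le R(t)e^{t/(200\ell_k^2)}$. The terms with $200\ell_k^2\le t$ sum to at most $R(t)\sum_{j\ge0}e^{-4^j}$. For the other indices, $a_k\le eR(t)$ and the $a_k$ decrease geometrically, so those terms sum to at most $2eR(t)$.

*The normal approximation.* Take $n=n_k$ and $\varphi(w)=e^{-w^2/2}$. Then $\mathbb E\varphi(sG)=\psi(s^2)$, where $\psi(x)=(1+x)^{-1/2}$. The components above $k$ are centered and independent of the others. They change both $\mathbb E\varphi(S_n/\sqrt n)$ and $\sigma^2$ by $O(\sum_{j>k}\tau_j^2)=o(\tau_k^4)$.

With probability at least $1-1/n$, component $k$ is not resampled during the first $n$ steps. Condition on this event and on its orbit $O_i$. Components $0,\dots,k$ then form a stationary chain to which Proposition 10 applies with $u=100\ell_k^2$.

Let $\sigma_-^2$ be the asymptotic variance contributed by the components below $k$, and put $x_i=\sigma_-^2+a_k^2s_i^2$. We obtain
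$$
\mathbb E\varphi(S_n/\sqrt n)-\mathbb E\varphi(\sigma G)=\frac{\psi(x_1)+\psi(x_2)}2-\psi\Big(\frac{x_1+x_2}2\Big)+o(\tau_k^4).
$$
The $x_i$ are bounded uniformly in $k$, and $\psi$ is strongly convex on bounded subsets of $[0,\infty)$. By (16), $x_2-x_1\sim\frac72\tau_k^2$, so the right side is at least $c\tau_k^4$ for large $k$. The left side is at most $2\Delta_n$, because $\varphi$ has total variation two. ∎

*Proof of Theorem 5.* For $R(t)=(1+t)^{-\kappa}$, we have $R^*(u)\asymp u^{-\kappa}$ for $u\ge1$. Take $L_k=L$, $n_k=k^2$ and $\ell_k=2\lceil C_1\log k\rceil$, with $C_1$ large.

For large $k$, Proposition 11 applies with $a_k=R(3\ell_k)$, and $\tau_k\asymp(\log n_k)^{1/2-\kappa}$. Proposition 12 applies with $a_k=R^*(200\ell_k^2)$, and $\tau_k^4\asymp(\log n_k)^{4-8\kappa}$. ∎

*Proof of Theorem 6.* Replace $R(t)$ by $R(t)\wedge(1+t)^{-1}$. This preserves the condition $R(t)^{1/t}\to1$. Take $\ell_k=2k$, and set $a_k=k^{-2}\wedge R(3\ell_k)$ in Proposition 11 or $a_k=k^{-2}\wedge R^*(200\ell_k^2)$ in Proposition 12.

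Choose $n_k$ so large that the first displayed hypothesis of the proposition holds and $\epsilon_{n_k}=o(\tau_k^4)$. Then choose $L_k$ so large that the last one holds. The proposition gives $\limsup_n\Delta_n/\epsilon_n=\infty$.

The chain has a unique invariant probability measure, so it is ergodic. Also $\sum_\ell\ell^{-3/2}\|h_\ell\|_2<\infty$. These are the hypotheses of the Maxwell–Woodroofe central limit theorem [18], and hence $\Delta_n\to0$. ∎

The reversible example in Theorem 5 can be placed on the real line, for a suitable $L$. Take $L=9$, and thin the sequence so that $a_1\le1/3$ and $a_{k+1}\le a_k9^{-4\ell_k}/3$. Give $\omega^0$ weight one. For $|j|\le4\ell_k$, give $\omega_j^k$ weight $a_k9^{-|j|}$, multiplied by $3$ if $j<0$. In decreasing order, successive weights fall by a factor of at least $3$. The weighted sum of the signs is therefore a bi-Lipschitz embedding in $\mathbb R$. In the Euclidean metric, only the constants $M$ and $L$ change.

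## 4. Applications

### 4.1 Applications to nonexpansive kernels and stochastic gradient descent

Part 1 of Theorem 4 identifies two situations in which a power of $n$ is recovered.

**Corollary 13.** *Suppose Assumptions 1–3 hold and $\sigma^2>0$. Then $\Delta_n\le Cn^{-c}$ in either of the following cases.*

1. *$L=1$ and $R(t)\le C(1+t)^{-\gamma}$ for some $\gamma>0$.*
2. *$R(t)\le C\exp(-t^\gamma)$ for some $\gamma\in(0,1]$.*

*Proof.* Take $\ell=\lfloor n^{c_2}\rfloor$ with $c_2>0$ small in part 1 of Theorem 4. ∎

Together with Theorem 5, this gives a sharp transition at $L=1$ for polynomial rates. Consider stochastic gradient descent with updates $x\mapsto x-h\nabla F(x)+h\xi$, a Lipschitz gradient, and independent identically distributed integrable noise. Assumption 2 holds with $L=1+h\|\nabla F\|_{\rm Lip}$. It holds with $L=1$ if $F$ is convex and $h\le2/\|\nabla F\|_{\rm Lip}$ [16, Section 2.1]. Given Assumptions 1 and 3 with a polynomial rate and $\sigma^2>0$, we obtain a power of $n$ in this convex case and a power of $\log n$ in general.

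### 4.2 Applications to rates arising for infinite-dimensional Metropolis–Hastings

For the preconditioned Crank–Nicolson algorithm with a $\beta$-Hölder potential, the weak convergence bounds in [3, 8] have the form $\exp(-c(\log t)^{2/\beta})$. This is faster than every polynomial. It still does not imply an error of order $n^{-c}$, even for a reversible Lipschitz kernel.

**Corollary 14.** *Let $\beta\in(0,1]$, $c_3>0$ and $L>1$. There is a reversible compact example with rate $R(t)=\exp(-c_3(\log(1+t))^{2/\beta})$ that satisfies Assumption 2 with this $L$ and has*
$$
\Delta_n\ge\exp\left(-C(\log\log n)^{2/\beta}\right)
$$
*for infinitely many $n$.*

*Proof.* Considering $t\le u^2$ and $t>u^2$ separately gives $R^*(u)\ge\exp(-C(\log u)^{2/\beta})$ for $u\ge2$. Also $R^*(u)\le eR(\lfloor u\rfloor)$. For $C_1$ large, Proposition 12 applies with
$$
L_k=L,\qquad n_k=k^2,\qquad \ell_k=2\lceil C_1(\log k)^{2/\beta}\rceil,\qquad a_k=R^*(200\ell_k^2).
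$$
These choices give $\tau_k^4\ge\exp(-C(\log\log n_k)^{2/\beta})$ for large $k$. ∎

The corollary concerns what follows from this rate. It is not a lower bound for the algorithm itself, whose structure may give more.

## 5. Final discussion

A weak convergence rate can deliver a central limit theorem while saying almost nothing about its accuracy. The obstruction is a variable that is nearly invisible at a single time but changes the covariances. A Lipschitz kernel forces its effect to appear only at lags of order $\log n$ or more. Reversibility pushes these lags to order $(\log n)^2$, and the constructions show that both delays occur.

The exact exponents concern a constant $M$, or more generally the decay exponent in Assumption 3. We have not determined the best exponent in terms of $R$ when $M$ is only integrable. Our lower bounds hold along subsequences, and we treat only stationary chains in discrete time with a deterministic normalization. It would be interesting to know whether estimating the variance from the same run restores a power of $n$ for all reversible chains with a fast enough polynomial rate.
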